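# A Maximum Principle for Sweeping Processes with Smooth Boundary under Non-regular Mixed Constraints and Load Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximum principle for strong local minimizers of a controlled sweeping process whose moving set has a $C^2$ boundary. The problem has a terminal constraint and finitely many mixed inequality constraints, with $C^1$ data satisfying standard bounds. The constraints may involve the normal reaction of the set, provided that those which do are strictly satisfied at zero reaction. No convexity, closed range condition, or structure of the contact set is assumed. The constraints need not be regular. If their non-regular points along the optimal trajectory form a bounded set, the maximum condition holds over all admissible controls, and non-regularity adds one Radon measure to the adjoint equation. For regular constraints that do not involve the reaction, the costate has bounded variation, and the principle is normal when the right endpoint is free.

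## 1. Introduction

This paper concerns necessary optimality conditions for the following problem on the interval $[0,1]$:

$$
\begin{aligned}
(P)\quad \text{Minimize }\ & g(x(1))\\
\text{s.t. }\ & \dot x=f(t,x,u)-v\,\nabla_x\psi(t,x)\quad\text{a.e.},\\
&\psi(t,x)\le 0\le v,\qquad v\,\psi(t,x)=0\quad\text{a.e.},\\
& h(t,x,u)\le 0\quad\text{a.e.},\qquad\qquad &&(1)\\
& \ell(t,x,u,v)\le 0\quad\text{a.e.}, &&(2)\\
& x(0)\in C_0,\qquad x(1)\in C_1 .
\end{aligned}
$$

The state $x$ is absolutely continuous with values in $\mathbb R^n$, the control $u$ belongs to $L^\infty([0,1];\mathbb R^m)$, and $v$ is scalar and measurable. The first two lines of constraints describe the sweeping process $\dot x\in f(t,x,u)-N_{C(t)}(x)$ over $C(t)=\{x:\psi(t,x)\le0\}$, and $v$ is the intensity of the reaction.

Inequality (1), with $r\ge1$ components, is a mixed state/control constraint. We call (2), which has $r'\ge0$ components, a *load constraint*. For example, $\ell=v^2|\nabla_x\psi|^2-\rho^2$ truncates the normal cone at an arbitrary radius $\rho>0$. A load constraint restricts the control only during contact, so the admissible control set is discontinuous in the state.

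For ordinary differential equations, regular mixed constraints are well understood; see Dmitruk (1993) and Clarke and de Pinho (2010). The non-regular theory goes back to Dubovitskii and Milyutin, who obtained a family of maximum principles surveyed in Dmitruk (2009). Local principles, without a maximum condition, are given by Becerril and de Pinho (2021) in terms of finitely additive multipliers (charges), and by Dmitruk and Osmolovskii (2022) in terms of measures. Arutyunov and Karamzin (2023) obtain a maximum condition for a constraint linear in the control. Becerril and Cortez (2026) study degeneracy.

For sweeping processes, the exponential penalization of de Pinho et al. (2019) and Zeidan et al. (2020) has led to maximum principles that allow corners, endpoint constraints and nonconvex velocity sets; see Chamoun and Zeidan (2024) and Bettiol et al. (2026). In those results the control set does not depend on the state. Khalil and Pereira treat truncated normal cones in a bilevel problem (2019) and a pure state constraint (2022). Barles et al. (2016) allow the control system to change on an interface, for trajectories with locally finitely many switchings.

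The closest work is Cortez, Khalil and Solís (2023), cited below as [CKS]. It treats a fixed smooth convex set, a scalar $h$, convex velocity sets and a free right endpoint. It states one theorem for a regular constraint, and another for a non-regular one. The latter assumes a closed range, involves charges, and has no maximum condition.

We improve these results in three ways.

* Regularity is removed and the maximum condition is kept, with no charges and no closed range assumption. The condition covers all admissible controls when the non-regular points form a bounded set.
* Active load constraints are allowed, for an arbitrary contact set, provided that they are strict at zero reaction.
* The multiplier of the sweeping term is removed from the nontriviality condition. Remark 3.3 explains why this matters.

We also allow moving nonconvex sets, vector constraints, nonconvex velocity sets and a terminal constraint. To our knowledge, the first two points are new for sweeping processes. We claim no priority for ordinary differential equations, and we do not treat corners.

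Section 2 lists the assumptions. Sections 3 and 4 state the results for regular and non-regular constraints, the main one being Theorem 4.2. Section 5 contains the proofs and Section 6 concludes.

**Notation.** $N_S$ and $\partial$ are the limiting normal cone and subdifferential, as in Vinter (2000). We write $z^+=\max\{z,0\}$, $\mathbf 1_S$ for the characteristic function of $S$, $\mathbb B$ for the closed unit ball, and BV for bounded variation. Time is included in the state:
$$y=(t,x),\qquad F(y,u)=(1,f(y,u)),\qquad \mathbf n(y)=(0,\nabla_x\psi(y)).$$
The symbols $\nabla\psi$ and $\nabla^2\psi$ denote derivatives in $y$. A star denotes evaluation along the optimal process.

## 2. Assumptions

The following hypotheses are in force throughout.

* **H1** The functions $f,h,\ell$ are $C^1$. For $(y,v)$ in a bounded set, $f$, $D_yf$, $D_yh$ and $D_{(y,v)}\ell$ are bounded uniformly in $u$.
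* **H2** The function $\psi$ is $C^2$, and $\nabla_x\psi\ne0$ wherever $\psi=0$.
* **H3** Every component of $\ell(y,u,0)$ is negative whenever $h(y,u)\le0$.
* **H4** The sets $C_0\subset C(0)$ and $C_1$ are closed, and $g$ is locally Lipschitz.

We fix a *strong local minimizer* $(x^*,u^*,v^*)$, that is, an admissible process which is optimal among those with $\|x-x^*\|_\infty$ small. Put $y^*(t)=(t,x^*(t))$, and let $I=\{t:\psi^*(t)=0\}$ be the contact set.

The bounds in H1 are unnecessary if $\{(t,u):h(y^*(t),u)\le0\}$ is bounded, because the proof only uses controls within distance $1$ of that set.

Where $\mathbf n\neq0$, define
$$V(y,u)=\langle\nabla\psi(y),F(y,u)\rangle/|\mathbf n(y)|^2 .$$
The derivative of $\psi(y(\cdot))$ vanishes a.e. on its zero set. Hence every process satisfies $v=V(y,u)$ a.e. during contact, and $v=0$ a.e. elsewhere. In particular, $y^*$ is Lipschitz.

## 3. Regular mixed constraints

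We collect (1) and (2) in one list:
$$c_j=h_j\quad(j\le r),\qquad c_j(y,u)=\ell_{j-r}\big(y,u,V(y,u)^+\big)\quad(r<j\le r+r').$$
For $j>r$, H3 gives $V>0$ wherever $h\le0\le c_j$. Accordingly, $\nabla c_j$ always means the gradient of $\ell_{j-r}(y,u,V(y,u))$. The set of admissible controls at time $t$ is
$$\Omega(t)=\{u:\ c_j(y^*(t),u)\le0\text{ for } j\le r,\text{ and also for } j>r\text{ if }t\in I\}.$$

**Definition 3.1 (Regularity).** Let $h(y^*(t),u)\le0$. The active set $J(t,u)$ consists of the $j$ with $c_j(y^*(t),u)=0$, where indices $j>r$ are counted only if $t\in I$ and $u\in\Omega(t)$. The point $(t,u)$ is *non-regular* if there are numbers $\alpha_j$, $j\in J(t,u)$, with
$$\alpha_j\ge0,\qquad\sum\alpha_j=1,\qquad\sum\alpha_j\nabla_uc_j(y^*(t),u)=0. \tag{3}$$
The set of such points is denoted by $\mathcal N$. The constraints are *regular* if $\mathcal N=\emptyset$.

We call $t\in I$ an *overload time* if, for every small $\delta>0$, the set
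$$\{s\notin I:\ |s-t|<\delta,\ \max_{j>r}c^*_j(s)\ge-\delta\}$$
has positive measure. Near such a time, the free motion uses controls that would almost saturate or violate (2) during contact. Overload times form a closed subset $I_0$ of the boundary of $I$. It is empty when (2) is absent.

Finally, put $A=D_yF^*-v^*D\mathbf n^*$.

**Theorem 3.2.** Assume H1–H4 and $\mathcal N=\emptyset$. Then there exist $\lambda_0\ge0$, a nonnegative $\nu\in L^\infty([0,1];\mathbb R^{r+r'})$, a constant $\kappa$, and everywhere defined bounded measurable functions $P=(p_0,p):[0,1]\to\mathbb R\times\mathbb R^n$ and $\eta:[0,1]\to\mathbb R$, with $\eta$ locally constant off $I$, such that the following conditions hold.

1. *Nontriviality:* $\lambda_0+|P(1)|+\|\nu\|_{L^1}>0$.

2. *Adjoint equation:*
$$-dP=A^\top P\,dt-\sum_j\nu_j\nabla_yc_j^*\,dt-\nabla\psi^*\,d\eta .$$
This means that $\Psi:=P-\eta\nabla\psi^*$ is absolutely continuous, with derivative
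$$\Xi:=-A^\top P+\sum_j\nu_j\nabla_yc_j^*-\eta\,\nabla^2\psi^*\,\dot y^*. \tag{4}$$

3. *Boundary conditions:* $p(0)\in N_{C_0}(x^*(0))$ and $-p(1)\in\lambda_0\partial g(x^*(1))+N_{C_1}(x^*(1))$.

4. *Maximum condition:* for a.e. $t$,
$$\langle p(t),f^*(t)\rangle=\max_{u\in\Omega(t)}\langle p(t),f(y^*(t),u)\rangle=-p_0(t).$$

5. *Stationarity:* for a.e. $t$, $(D_uf^*)^\top p=\sum_j\nu_j\nabla_uc_j^*$, and $\nu_j(t)=0$ for $j\notin J(t,u^*(t))$.

6. *Contact conditions* for $q:=\langle p,\nabla_x\psi^*\rangle$:
   * (a) $v^*q=0$ a.e.
   * (b) $q^+$ is BV, and $q^+(t-)\le q^+(t)\le q^+(t+)$ for every $t$ (one-sidedly at the endpoints). Moreover, $\eta$ is nondecreasing near every $t$ with $q(t)>0$, with at most countably many exceptions.
   * (c) On every compact interval disjoint from $I_0$, the functions $P$ and $\eta$ are BV, and (b) also holds for $(-q,-\eta)$.

7. $|\nu(t)|\le\kappa|p(t)|$ for a.e. $t$.

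If $I_0=\emptyset$, then $d\eta$ is a finite signed measure, $q\,d\eta\ge0$, and $\lambda_0+|p(1)|>0$. If also $C_1=\mathbb R^n$, one can take $\lambda_0=1$.

The proof is given in Section 5.

**Remark 3.3.** In the regular theorem of [CKS], the sweeping measure enters the adjoint equation as $q\nabla_x\psi^*\,d\eta$ with $d\eta\ge0$, and $\|\eta\|$ is counted in the nontriviality condition. If $I\neq\emptyset$, those conditions hold with $p=0$, $\lambda_0=0$ and $\nu=0$.

That form of the adjoint equation cannot be kept in a normal principle. In the plane, let $x^\perp$ be the rotation of $x$ by $\pi/2$. Take $\psi=(|x|^2-1)/2$, $h=-1$, $x(0)=(1,0)$, and
$$f=(2+\sin u)x+|x|^2x^\perp$$
near the disc. Every control produces $x^*(t)=(\cos t,\sin t)$, so $u^*=0$ is optimal for $g(x)=\langle x,x^*(1)^\perp\rangle$.

The maximum condition forces the BV function $q$ to vanish off a countable set. In the adjoint equation of [CKS], $\tau=\langle p,x^{*\perp}\rangle$ is absolutely continuous and $dq=-2\tau\,dt+q\,d\eta$. Both $dq$ and $q\,d\eta$ are purely atomic. Hence $\tau=0$ and $\lambda_0=-\tau(1)=0$.

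**Example 3.4.** Let $\psi=x_2$, $f=(u,u)$, $h=u^2-1$, $\ell=v-\frac12$, $x(0)=(0,-\frac12)$, $g=-x_1$ and $C_1=\mathbb R^2$. Contact is impossible before $t=\frac12$, so
$$x_1(1)=x_2(1)+\tfrac12+\int_0^1 v\,dt\le\tfrac34 .$$
Equality holds for $u^*=1$ before $t=\frac12$ and $u^*=v^*=\frac12$ afterwards. Here $I_0=\{\frac12\}$.

The theorem forces $\lambda_0>0$. With $\lambda_0=1$ it gives $p_1=1$, $p_0=-\frac12$, $q=-\frac12$ before contact, and $q=0$ a.e. afterwards. Thus $(-q)^+$ jumps down at $t=\frac12$, and 6(c) cannot be extended across $I_0$.

## 4. Non-regular mixed constraints

Without regularity, the adjoint equation acquires a measure whose direction is determined by the data. The construction follows the phase points and phase jumps of Dubovitskii and Milyutin, as presented by Dmitruk and Osmolovskii (2022).

**Definition 4.1.** A *comparison set* is a closed set $Z\subset[0,1]\times\mathbb R^m$ that contains $(t,u^*(t))$ for a.e. $t$ and for which $\mathcal N\cap Z$ is bounded. Given $Z$, put
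$$S(t)=\operatorname{co}\Big\{\sum_{j\in J(t,u)}\alpha_j\nabla_yc_j(y^*(t),u):\ (t,u)\in\mathcal N\cap Z,\ \alpha\text{ satisfies (3)}\Big\}.$$

Every compact set containing the graph of $u^*$ is a comparison set. If $\mathcal N$ is bounded, so that in particular whenever $h$ bounds the controls, one can take $Z=[0,1]\times\mathbb R^m$.

**Theorem 4.2.** Assume H1–H4 and let $Z$ be a comparison set. Then there exist $\lambda_0,P,\eta$ of the kind described in Theorem 3.2, a nonnegative $\nu\in L^1([0,1];\mathbb R^{r+r'})$, a finite positive Radon measure $\mu$ on $[0,1]$, and a bounded Borel function $\sigma$ with $\sigma(t)\in S(t)$ $\mu$-a.e., such that the following conditions hold.

a) *Nontriviality:* $\lambda_0+|P(1)|+\|\nu\|_{L^1}+\mu([0,1])>0$.

b) *Adjoint equation:*
$$-dP=A^\top P\,dt-\sum_j\nu_j\nabla_yc_j^*\,dt-\sigma\,d\mu-\nabla\psi^*\,d\eta .$$
This means that $\Psi=P-\eta\nabla\psi^*$ is BV and, with $\Xi$ as in (4),
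$$\Psi(t)-\Psi(0)=\int_0^t\Xi\,ds+\int_{[0,t]}\sigma\,d\mu$$
for $t=1$ and for every $t$ that is not an atom of $\mu$.

c) *Maximum condition:* for a.e. $t$,
$$\langle p(t),f^*(t)\rangle=\max\{\langle p(t),f(y^*(t),u)\rangle:\ u\in\Omega(t),\ (t,u)\in Z\}=-p_0(t).$$

d) Conditions 3, 5 and 6 of Theorem 3.2 hold, except that the inequalities for one-sided limits in 6(b) and 6(c) are not asserted at atoms of $\mu$.

**Remark 4.3.**

* The measure $\mu$ may be needed even if $u^*$ stays away from $\mathcal N$. Take $n=1$, $\psi=-1$, $f=u$, $x(0)=0$, $g=-x$, $C_1=\mathbb R$ and $h=x+u(u+1)(u-1)^2$. Since $x>0$ forces $u<0$, the zero process is optimal. Here $\Omega(t)=[-1,0]\cup\{1\}$ and $\mathcal N=[0,1]\times\{1\}$. Let $Z=[0,1]\times\mathbb R$. If $\mu=0$, then $\dot p=\nu=p$ and $p(1)=\lambda_0$, while c) gives $p\le0$ and $p_0=0$. This contradicts a). The conditions do hold with $\lambda_0=1$, $\mu=\delta_1$ and $P=0$ on $[0,1)$.

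* Suppose that $0\notin S(t)$ off $I$ and $S(t)\cap\mathbb R\nabla\psi^*(t)=\emptyset$ on $I$. Then $(\lambda_0,P)\ne0$. Indeed, if $P=0$, then $\eta$ is BV because $\Psi$ is. By b) and stationarity, $-\nabla\psi^*d\eta$ has a density lying in $S(t)$ with respect to $\mu+\sum_j\nu_j\,dt$. The latter measure must therefore vanish, and a) gives $\lambda_0>0$. The endpoint degeneracies familiar from state constraints are not excluded.

* The conclusions of the non-regular theorem of [CKS] hold for every admissible process. In its notation, take $w=-1$, $z_1=-\psi(x^*)$, $z_2=v^*$, and all other multipliers zero. Condition a) excludes this, because it contains no multiplier of the complementarity relation.

## 5. Proof of Theorems 3.2 and 4.2

Steps 1–5 prove Theorem 4.2, and Step 6 deduces Theorem 3.2. We use the exponential penalization of de Pinho et al. (2019), the Dubovitskii–Milyutin change of time (see Dmitruk, 2023), and Clarke's way of handling endpoint constraints by Ekeland's principle (compare Bettiol et al., 2026). Step 2 imposes the mixed constraints on all comparison controls, an idea found in the sliding-mode proofs for regular constraints (Dmitruk, 1993). Step 3 removes overloads by skipping the parts of the control that cause them.

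### 1) Stability and approximation of the sweeping process

Let $\mathcal T=\{(s,y):s\in[0,1],\ |y-y^*(s)|\le r_0\}$, with $0<r_0\le1$. A pair of maps $G,E:\mathcal T\to\mathbb R^{1+n}$ is *of class $L$* if both are measurable in $s$, bounded by $L$ and $L$-Lipschitz in $y$, and if $\langle\nabla\psi,E\rangle\ge1/L$ wherever $\psi\ge-1/L$. Consider the system
$$y'=G(s,y)-vE(s,y),\qquad\psi(y)\le0\le v,\qquad v\psi(y)=0, \tag{5}$$
and its penalization
$$y_\gamma'=G(s,y_\gamma)-\beta E(s,y_\gamma),\qquad\beta=e^{\gamma\psi(y_\gamma)}. \tag{6}$$

The first lemma is a variant of the $W^{1,1}$ Lipschitz estimate for the scalar play operator (Brokate and Sprekels, 1996).

**Lemma 5.1.** For each $L$ there is a constant $K_0$ with the following property. Let $(G,E)$ be of class $L$ and let $e\in L^1$. Suppose that $(\bar y,\bar v)$ solves (5) with $G+e(s)$ in place of $G$, and that $\|\bar y-y^*\|_\infty\le r_0/2$. If $\psi(y_0)\le0$ and
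$$d_0:=|y_0-\bar y(0)|+\|e\|_{L^1}\le r_0/(4K_0),$$
then (5) has a unique solution on $[0,1]$ starting at $y_0$, and
$$\|y-\bar y\|_\infty+\|v-\bar v\|_{L^1}\le K_0d_0 .$$

*Proof.* In this step, $\mathsf C$ denotes constants depending only on $L$, $\psi$ and $\mathcal T$. Let $(y,v)$ be a solution on an initial subinterval. Put
$$z=\psi(y),\qquad\alpha=\langle\nabla\psi(y),G\rangle,\qquad\xi=v\langle\nabla\psi(y),E\rangle\ge0,$$
so that $z'=\alpha-\xi$. Since $z'=0$ a.e. on $\{z=0\}$, we have $v\le\mathsf C$. Define $\bar z,\bar\alpha,\bar\xi$ in the same way, using $G+e$.

If $z>\bar z$, then $\bar\xi=0$. If $z<\bar z$, then $\xi=0$. Almost everywhere on $\{z=\bar z\}$ we have $\xi-\bar\xi=\alpha-\bar\alpha$. In all three cases,
$$|z-\bar z|'+|\xi-\bar\xi|\le|\alpha-\bar\alpha|\le\mathsf C(|y-\bar y|+|e|). \tag{7}$$

Considering $\bar v=0$ and $\bar v>0$ separately gives $|v-\bar v|\le L|\xi-\bar\xi|+\mathsf C|y-\bar y|$. Consequently,
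$$|y-\bar y|'+|v-\bar v|\le\mathsf C\big(|y-\bar y|+|e|+|\xi-\bar\xi|\big).$$
Adding a large multiple of (7) and applying Gronwall's lemma proves the estimate. The same computation gives uniqueness.

For existence, consider (6). The function $\psi(y_\gamma)$ decreases whenever $\beta>\max\{1,L^2\sup_{\mathcal T}|\nabla\psi|\}$. Hence
$$\beta\le\mathsf C,\qquad\psi(y_\gamma)\le\mathsf C/\gamma. \tag{8}$$
The $y_\gamma$ are therefore equi-Lipschitz. They exist for a time that depends only on the initial distance to the lateral boundary of $\mathcal T$. Along a subsequence, $y_\gamma\to y$ uniformly and $\beta\to v$ weakly\*. We have $\psi(y)\le0$, and $v=0$ where $\psi(y)<0$, so $(y,v)$ solves (5). The estimate keeps $y$ within $3r_0/4$ of $y^*$, so the construction can be repeated up to $s=1$. ∎

**Lemma 5.2.** Fix $L$ and a measurable set $O\subset[0,1]$. Let $(G,\mathbf n)$ be of class $L$, with the first component of $G$ independent of $y$. Let $(y,v)$ solve (5) with $\|y-y^*\|_\infty\le r_0/2$. For large $\gamma$, the solution of (6) with the same initial point exists on $[0,1]$, and
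$$\|y_\gamma-y\|_\infty+\Big|\int_O(\beta-v)\,ds\Big|\to0\qquad(\gamma\to\infty),$$
uniformly over all such $G$ and $y$.

*Proof.* The first components of $y_\gamma$ and $y$ agree. Taylor's formula and (8) give
$$\tfrac12\big(|y_\gamma-y|^2\big)'\le\mathsf C|y_\gamma-y|^2-(\beta-v)\big(\psi(y_\gamma)-\psi(y)\big)\le\mathsf C|y_\gamma-y|^2+\mathsf C/\gamma .$$
Here we used $\beta\psi(y)\le0$, $v\psi(y)=0$ and $-ze^{\gamma z}\le1/\gamma$. Thus $\|y_\gamma-y\|_\infty\le\mathsf C\gamma^{-1/2}$, which also keeps $y_\gamma$ in $\mathcal T$.

Now take any sequence of data with $\gamma\to\infty$. Along a subsequence, $y\to\tilde y$ uniformly and $\beta-v\to b$ weakly\*. Subtracting (5) from (6) gives $b\,\mathbf n(\tilde y)=0$. Also $b=0$ where $\psi(\tilde y)<0$. By H2, $b=0$ a.e., which proves the uniform convergence of the integral. ∎

### 2) Replacing the mixed constraints by state constraints

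For a large integer $k$, put
$$\Lambda_k=\{s:-1/k<\psi^*(s)<0\},\qquad O_k=\{s\in\Lambda_k:\max_{j>r}c_j^*(s)\ge-1/k\},$$
with $O_k=\emptyset$ if $r'=0$. Then $\operatorname{meas}\Lambda_k\to0$. By compactness, a compact interval disjoint from $I_0$ meets $O_k$ in a null set for all large $k$.

By H3 and the boundedness of $u^*$, there is $v_0>0$ such that every component of $\ell(y^*(s),u^*(s),v)$ is at most $-v_0$, for $0\le v\le2v_0$ and a.e. $s$. Hence $V^*>2v_0$ a.e. on $O_k$ for large $k$.

Using H1, H2 and uniform continuity, we fix $r_0$ small and then $L$ large, independently of large $k$, so that:

* $|\mathbf n|^2\ge1/L$ at the points of $\mathcal T$ where $\psi\ge-1/L$ or $s\in I\cup\Lambda_k$;
* $\langle\nabla\psi(y),F(y,u)\rangle\ge1/L$ for a.e. $s\in O_k$, when $(s,y)\in\mathcal T$ and $|u-u^*(s)|\le r_0$;
* $\mathbf n$ and $2F(\cdot,u)$ are bounded by $L$ and $L$-Lipschitz in $y$ on $\mathcal T$.

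From now on, $\mathsf C$ denotes constants independent of $k$ and of the parameters $\varepsilon,\gamma$ used below.

Define the closed sets
$$\Gamma_j=\begin{cases}\{(s,u)\in Z:\ h(y^*(s),u)\le0\},&j\le r,\\ \{(s,u)\in Z:\ s\in I,\ u\in\Omega(s)\},&j>r.\end{cases}$$
Let $\Gamma_j^0$ be the part of $\Gamma_j$ where $c_j(y^*(s),u)=0$, and let $\Gamma_j^k$ be the compact part where $|u|\le k$.

Choose $R>\|u^*\|_\infty$ with $\mathcal N\cap Z\subset\{|u|<R\}$, and put $\chi(u)=\min\{1,(|u|-R)^+\}$. There is a continuous map $W_0:[0,1]\times\mathbb R^m\to\mathbb R^m$, vanishing for $|u|\le R$, such that
$$\langle\nabla_uc_j(y^*(s),u),W_0(s,u)\rangle\ge\chi(u)\quad\text{on }\Gamma_j^0,\text{ for every } j. \tag{9}$$
Indeed, at each point with $|u|\ge R$, separation gives a vector whose product with $\nabla_uc_j$ exceeds $1$ for every $j$ such that the point lies in $\Gamma_j^0$. The same vector works nearby, because the $\Gamma_j^0$ are closed. We glue these vectors by a partition of unity and multiply by $\chi$.

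Let $W_1,W_2,\dots$ be uniformly dense in $C_c([0,1]\times\mathbb R^m;\mathbb R^m)$. Fix a large $k>R$. For $a\in\mathbb R^{k+1}$, write
$$u^a=u+\sum_{i=0}^ka_iW_i(s,u).$$
Put $U(s)=\{u^*(s)\}$ on $\Lambda_k$, and elsewhere
$$U(s)=\{u\in\Omega(s):(s,u)\in Z,\ |u|\le k\}.$$

Consider the tuples $\omega=(x_0,a,u,w)$ with $x_0\in C_0$, $a\in\mathbb R^{k+1}$, and measurable $u,w$ such that $u(s)\in U(s)$ and $w(s)\in\{0,1,2\}$ a.e. They form a complete metric space under
$$\Delta(\omega,\tilde\omega)=|x_0-\tilde x_0|+|a-\tilde a|+\operatorname{meas}\{(u,w)\ne(\tilde u,\tilde w)\}.$$
Let $X$ be the closed ball of small radius $\delta=\delta(k)\le r_0/4$ about $\omega^*=(x^*(0),0,u^*,1)$. To each $\omega\in X$ we associate the solution $(y,v)$ of
$$y'=wF(y,u^a)-v\,\mathbf n(y),\quad\psi(y)\le0\le v,\quad v\psi(y)=0,\quad y(0)=(0,x_0). \tag{10}$$
By Lemma 5.1, it exists and depends continuously on $\omega$ in $C\times L^1$.

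We reduce $\delta$ so that, throughout $X$:

* $|u^a-u|\le r_0$ whenever $|u|\le k$;
* $\|y-y^*\|_\infty\le r_0/2$ and $|\psi(y)-\psi^*|<1/k$;
* $c_j(y,u^a)<0$ a.e. on $\Lambda_k\setminus O_k$, for $j>r$.

On the compact set $T_j$ of times at which the section of $\Gamma_j^k$ is nonempty, choose Borel selections $u_{j,1},u_{j,2},\dots$ that are dense in each section. Define measures $\varpi_j$ on $\Gamma_j^k$ by
$$\int\phi\,d\varpi_j=\sum_{i\ge1}2^{-i-j}\int_{T_j}\phi(s,u_{j,i}(s))\,ds .$$
Their masses sum to at most $1$. For a continuous arc $y=(t,x)$ in $\mathcal T$, put $\phi_j(s,u)=c_j(y(s),u^a)^+$. For $0<\varepsilon\le1$, define
$$M(y,a)=\max_j\|\phi_j\|_{L^\infty(\varpi_j)},$$
$$\Phi(y,a)=\max\big\{g(x(1))-g(x^*(1))+\varepsilon^2,\ \operatorname{dist}(y(1),\{1\}\times C_1),\ M(y,a)\big\}.$$
By H1, $\Phi$ is Lipschitz in $y$ with a constant $L_\Phi$ independent of $k$ and $\varepsilon$.

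**Lemma 5.3.** If $\delta$ is small enough, independently of $\varepsilon$, then $\Phi(y,a)>0$ for every $\omega\in X$ with $v=0$ a.e. on $O_k$.

*Proof.* Suppose that $\Phi=0$. Then, for a.e. $s$, we have $c_j(y(s),u^a)\le0$ on the whole section of $\Gamma_j^k$. In particular, $h(y,u^a)\le0$ a.e. along the process.

Almost everywhere, either $v=0$, or $\psi(y)=0$ and $v=wV(y,u^a)$. We claim that $\ell(y,u^a,v/w)\le0$ a.e. on $\{w>0\}$. If $v=0$, this follows from H3. If $v>0$, then $s\in I\cup(\Lambda_k\setminus O_k)$. On $I$ the claim follows from $M=0$, and on $\Lambda_k\setminus O_k$ from the choice of $\delta$.

The first component of $y$ is $t(s)=\int_0^sw$, and $t(1)=1$. Since $|y'|\le\mathsf Cw$, we can write $y=Y\circ t$ with $Y$ Lipschitz. Let $s(\tau)=\min\{s:t(s)=\tau\}$. The map $t$ sends null sets and the set $\{w=0\}$ to null sets. So, for a.e. $\tau$, all the preceding relations hold at $s(\tau)$, with $w>0$ and $\dot Y(\tau)=(y'/w)(s(\tau))$.

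Composing Borel representatives of $u^a$ and $v/w$ with $s(\cdot)$ therefore gives an admissible process for $(P)$. Its cost is below $g(x^*(1))$, and $\|Y-y^*\|_\infty\le\mathsf C\|y-y^*\|_\infty$. For small $\delta$ this contradicts optimality. ∎

### 3) Removal of overloads and Ekeland's principle

**Lemma 5.4.** There is a constant $K_1$, independent of $k$, with the following property. Let $\omega\in X$, put $b=\int_{O_k}v\,ds$, and suppose that $\Delta(\omega,\omega^*)+K_1b\le\delta$. Then some $\tilde\omega\in X$, differing from $\omega$ only in $w$, has zero reaction on $O_k$ and satisfies
$$\Delta(\omega,\tilde\omega)+\|\tilde y-y\|_\infty\le K_1b .$$

*Proof.* Put $G=wF(\cdot,u^a)$. Let $E=F(\cdot,u^a)$ on $O_k$ and $E=\mathbf n$ elsewhere. This pair is of class $L$. The pair $(y,v)$ solves (5) with the perturbation $e=\mathbf 1_{O_k}v\,(E-\mathbf n)$, evaluated along $y$, and $\|e\|_{L^1}\le2Lb$. If $K_1\ge2LK_0$, Lemma 5.1 gives a solution $(\tilde y,\tilde v)$ of (5) with the same initial point and
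$$\|\tilde y-y\|_\infty+\|\tilde v-v\|_{L^1}\le2LK_0b .$$

On $O_k$ we have $\tilde y'=(w-\tilde v)F$. Almost everywhere on $O_k\cap\{\tilde v>0\}$,
$$0=\psi(\tilde y)'=(w-\tilde v)\langle\nabla\psi,F\rangle,$$
so $\tilde v=w\in\{1,2\}$ there. Hence $\tilde w=w-\mathbf 1_{O_k}\tilde v$ takes values in $\{0,1,2\}$, and $(\tilde y,(1-\mathbf 1_{O_k})\tilde v)$ solves (10) for $\tilde w$. Finally,
$$\operatorname{meas}\{\tilde w\ne w\}\le\int_{O_k}\tilde v\,ds\le b+\|\tilde v-v\|_{L^1}.$$
Thus $K_1=1+2LK_0$ works. ∎

Fix $K=1+(L_\Phi+1)K_1$, which is independent of $k$, and define
$$\mathcal J(\omega)=\Phi(y,a)+K\int_{O_k}v\,ds .$$
This function is continuous and nonnegative, and $\mathcal J(\omega^*)=\varepsilon^2$. By Ekeland's principle (Ekeland, 1974), there is $\bar\omega$ that minimizes $\mathcal J+\varepsilon\Delta(\cdot,\bar\omega)$ on $X$, with $\mathcal J(\bar\omega)\le\varepsilon^2$ and $\Delta(\bar\omega,\omega^*)\le\varepsilon$.

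For small $\varepsilon$, Lemma 5.4 applies to $\bar\omega$. Comparison with the resulting $\tilde\omega$ gives $Kb\le(L_\Phi+1)K_1b$, so $b=0$. By Lemma 5.3,
$$\Phi(\bar y,\bar a)>0. \tag{11}$$

We now regularize the problem. Let $\Phi_\gamma$ be $\Phi$ with $M$ replaced by
$$M_\gamma=\Big(\sum_j\int\phi_j^\gamma\,d\varpi_j\Big)^{1/\gamma}.$$
The $M_\gamma$ are equi-Lipschitz in $(y,a)$ and converge pointwise to $M$. They therefore converge uniformly on compact sets. With $y_\gamma,\beta$ given by the penalization (6) of (10), put
$$\mathcal J_\gamma(\omega)=\Phi_\gamma(y_\gamma,a)+K\int_{O_k}\beta\,ds .$$
This function is continuous on $X$. The trajectories are equi-Lipschitz, so Lemma 5.2 gives $e_\gamma:=\sup_X|\mathcal J_\gamma-\mathcal J|\to0$.

The point $\bar\omega$ minimizes $\mathcal J_\gamma+\varepsilon\Delta(\cdot,\bar\omega)$ up to $2e_\gamma$. Ekeland's principle and the triangle inequality give $\hat\omega$ with $\Delta(\hat\omega,\bar\omega)\le2e_\gamma/\varepsilon$ such that
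$$\hat\omega\text{ minimizes }\mathcal J_\gamma+2\varepsilon\Delta(\cdot,\hat\omega)\text{ on }X. \tag{12}$$
Let $\hat y$ be its penalized trajectory. Take $2\varepsilon<\delta$. By (11), we can fix $\gamma\ge k$ so large that
$$\Delta(\hat\omega,\omega^*)\le2\varepsilon,\qquad\|\hat y-\bar y\|_\infty\le\varepsilon,\qquad\Phi_\gamma(\hat y,\hat a)\ge\tfrac12\Phi(\hat y,\hat a)>0. \tag{13}$$

### 4) Necessary conditions for the perturbed problem

We use the following case of Vinter (2000, Theorem 6.2.1). Let $(\hat\xi,\hat u)$ be a $W^{1,1}$ local minimizer of a locally Lipschitz cost $\varphi(\xi(0),\xi(1))$, subject to $\xi'=\mathcal F(s,\xi,u)$, $u\in\mathcal U(s)$ and $\xi(0)\in S_0$. Suppose that $S_0$ is closed and $\mathcal U$ has measurable graph. Suppose that $\mathcal F$ is measurable in $(s,u)$, and $C^1$ and uniformly Lipschitz in $\xi$ near $\hat\xi$. Then there is an absolutely continuous $\pi$ such that

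* $-\pi'=(D_\xi\mathcal F)^\top\pi$ a.e.;
* $\hat u(s)$ maximizes $\langle\pi,\mathcal F\rangle$ on $\mathcal U(s)$ a.e.;
* $(\pi(0),-\pi(1))\in\partial\varphi+N_{S_0}\times\{0\}$.

Apply this to (12), with control $(u,w)$. The states are $y$, the constant $a$, and three integrals whose final values are $M_\gamma^\gamma$, $\int_{O_k}\beta$ and $\operatorname{meas}\{(u,w)\neq(\hat u,\hat w)\}$. The last state ensures that (12) gives a $W^{1,1}$ local minimizer.

For small $\varepsilon$, the integrands $\phi_j^\gamma$ are $C^1$ in $(y,a)$ near the minimizer. Indeed, for $j>r$ they vanish near $\{V\le0\}$, by H3 and the compactness of $\Gamma_j^k$. If $M_\gamma(\hat y,\hat a)=0$, this entry of $\Phi_\gamma$ is inactive by (13) and can be omitted. The cost is therefore locally Lipschitz.

The subdifferential rule for a maximum gives weights $\lambda_0,\lambda_1,\lambda_2\ge0$ for the three entries of $\Phi_\gamma$. They sum to $1$ and vanish on inactive entries. Define the measures
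$$\zeta_j=\lambda_2(\phi_j/M_\gamma)^{\gamma-1}\varpi_j,$$
with $\zeta_j=0$ if $\lambda_2=0$. Their total mass $\|\zeta\|$ is at most $\lambda_2$, by Hölder's inequality. If $\lambda_2>0$, it is at least $\lambda_2M_\gamma/M\ge\lambda_2/2$, by (13). Thus
$$\tfrac12\le\lambda_0+\lambda_1+\|\zeta\|\le1. \tag{14}$$

Let $\theta(s)\,ds$ be the time marginal of $\sum_j\nabla_yc_j(\hat y(s),u^{\hat a})\,\zeta_j$. By H1, for every interval $T$,
$$\int_T|\theta|\,ds\le\mathsf C\sum_j\zeta_j(T\times\mathbb R^m). \tag{15}$$

Let $P=(p_0,p)$ be the costate of $y$, and put $q=\langle P,\mathbf n(\hat y)\rangle$. With $F$ and its derivatives evaluated at $(\hat y,\hat u^{\hat a})$, the adjoint equation reads
$$P'=-(\hat wD_yF-\beta D\mathbf n)^\top P+\theta+\eta'\nabla\psi, \tag{16}$$
where we define $\eta$ by
$$\eta'=\gamma\beta\,(q+K\mathbf 1_{O_k}),\qquad\eta(1)=0. \tag{17}$$

The boundary conditions are
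$$p(0)\in N_{C_0}(\hat x_0)+2\varepsilon\mathbb B,\qquad-P(1)\in\lambda_0\big(\{0\}\times\partial g(\hat x(1))\big)+\lambda_1\mathbf e. \tag{18}$$
If $\lambda_1>0$, then $\hat y(1)\notin\{1\}\times C_1$ by (13). In that case $\mathbf e$ is a unit proximal normal to this set at a point nearest to $\hat y(1)$.

The maximum condition gives, for a.e. $s$ and all $(u,w)\in U(s)\times\{0,1,2\}$,
$$w\langle P,F(\hat y,u^{\hat a})\rangle\le\hat w\langle P,F\rangle+2\varepsilon. \tag{19}$$

Integrating the adjoint equation for $a$ gives, for $0\le i\le k$,
$$\Big|\int_0^1\hat w\langle P,D_uF\,W_i(s,\hat u)\rangle\,ds-\sum_j\int\langle\nabla_uc_j(\hat y(s),u^{\hat a}),W_i\rangle\,d\zeta_j\Big|\le2\varepsilon. \tag{20}$$

**Lemma 5.5.** The functions $P$ and $\eta$ are bounded by $\mathsf C$. The variations of $\Psi=P-\eta\nabla\psi(\hat y)$ and of $q^+$ are bounded by $\mathsf C$. So are the variations of $\eta$ and $q$ on any interval that meets $O_k$ in a null set.

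*Proof.* By (16) and (17),
$$\Psi'=-(\hat wD_yF-\beta D\mathbf n)^\top P+\theta-\eta\nabla^2\psi\,\hat y', \tag{21}$$
$$\eta'=\gamma\beta\big(|\mathbf n|^2\eta+\langle\Psi,\mathbf n\rangle+K\mathbf 1_{O_k}\big).$$
At each time, either $|\mathbf n|^2\ge1/L$, or $\gamma\beta\le\gamma e^{-\gamma/L}\le L$.

Fix $s$ and put $\Sigma(s)=1+\max_{[s,1]}|\Psi|$. In both cases, for a suitable $\mathsf C$, we have $|\eta|'\ge-\mathsf C\Sigma(s)$ a.e. on the part of $[s,1]$ where $|\eta|\ge\mathsf C\Sigma(s)$. Since $\eta(1)=0$, it follows that $|\eta(s)|\le2\mathsf C\Sigma(s)$.

Now (8), (15), (18) and (21) give $\Sigma(s)\le\mathsf C+\mathsf C\int_s^1\Sigma$. Gronwall's lemma bounds $\Psi$, $\eta$ and $P$. Then (21) bounds $\|\Psi'\|_{L^1}$.

Next, $q'=|\mathbf n|^2\eta'+b$ with $|b|\le\mathsf C(1+|\theta|)$. Since $\eta'\ge0$ where $q>0$,
$$(q^+)'\ge-\mathsf C(1+|\theta|). \tag{22}$$
As $q^+$ is bounded, this bounds its variation.

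Off $O_k$, the function $\eta'$ has the sign of $q$. There (22) also holds for $-q$, and $|q|'\ge|\mathbf n|^2|\eta'|-|b|$. Since $\eta'$ is bounded where $|\mathbf n|^2<1/L$, integration proves the last assertion. ∎

### 5) Passage to the limit

For fixed $k$, let $\varepsilon\to0$. Then $\hat\omega\to\omega^*$ and $\hat y\to y^*$, while $P$ and $\zeta$ stay bounded. The measure $\zeta_j$ is carried by the part of the compact set $\Gamma_j^k$ where $\phi_j>0$. This part eventually lies in any given neighbourhood of $\Gamma_j^0$.

By uniform continuity, we can choose $\varepsilon=\varepsilon_k\le1/k$ so that the corresponding objects, now indexed by $k$, satisfy the following.

(i) $\|y_k-y^*\|_\infty\le1/k$. The functions $\hat wF$ and $\hat wD_yF$ are within $1/k$ of $F^*$ and $D_yF^*$ in $L^2$.

(ii) On the support of $\zeta_{j,k}$, we have $c_j(y^*(s),u)\ge-1/k$, inequality (9) holds with error at most $1/k$, and $|\nabla_yc_j(y_k(s),u^{\hat a})-\nabla_yc_j(y^*(s),u)|\le1/k$.

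(iii) For $0\le i\le k$,
$$\Big|\int_0^1\langle P_k,D_uF^*W_i(s,u^*)\rangle\,ds-\sum_j\int\langle\nabla_uc_j(y^*(s),u),W_i\rangle\,d\zeta_{j,k}\Big|\le\frac1k .$$

(iv) For $s$ outside a set of measure at most $1/k$, and all $u\in U(s)$ and $w\in\{0,1,2\}$,
$$w\langle P_k,F(y^*,u)\rangle\le\langle P_k,F^*\rangle+1/k .$$

*Extraction of limits.* Taking $i=0$ in (iii) and using (ii) gives $\sum_j\int\chi\,d\zeta_{j,k}\le2/k$, so no mass escapes to infinity. By Lemma 5.5, Helly's theorem and a diagonal argument, we may assume that:

* the weights $\lambda_{0,k},\lambda_{1,k}$ converge to $\lambda_0,\lambda_1$;
* $\zeta_{j,k}\to\zeta_j$ against bounded continuous functions, where $\zeta_j$ is carried by $\Gamma_j^0\cap\{|u|\le R\}$;
* $\Psi_k\to\Psi$ and $q_k^+\to Q$ everywhere, with $\Psi$ and $Q$ BV;
* $\eta_k\to\eta$ weakly\* in $L^\infty$, and $\eta_k$ converges at $0$, at $1$, and at every point outside $I_0$.

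The inequalities $\liminf\eta_k\le\eta\le\limsup\eta_k$ hold a.e. We modify $\eta$ on a null set so that they hold everywhere, and put $P=\Psi+\eta\nabla\psi^*$.

Then $P_k\to P$ weakly\*, and pointwise at $0$, at $1$ and off $I_0$. Also $\liminf q_k\le q\le\limsup q_k$ everywhere, so $q^+=Q$. On compact intervals disjoint from $I$, (17) shows that $\eta_k'\to0$ uniformly. Hence $\eta$ is locally constant off $I$.

*Boundary conditions and nontriviality.* The limiting normal cone and subdifferential have closed graphs, so (18) gives condition 3. It also gives $|P(1)|=\lambda_1$ if $\lambda_0=0$. By (14),
$$\lambda_0+|P(1)|+\|\zeta\|>0. \tag{23}$$

*Maximum condition.* Let $u(\cdot)$ be a bounded measurable selection of $\Omega$ with graph in $Z$. For large $k$, we have $u(s)\in U(s)$ a.e. off $\Lambda_k$. Integrate (iv) over an arbitrary measurable set, omitting $\Lambda_k$ and the exceptional set, whose measures tend to zero. The limit gives
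$$w\langle P,F(y^*,u)\rangle\le\langle P,F^*\rangle\quad\text{a.e.},\qquad w=0,1,2 .$$
Taking $u=u^*$ and $w=0,2$ gives $\langle P,F^*\rangle=0$. Taking $w=1$ and a countable, pointwise dense family of bounded selections gives c).

*Stationarity and the measure $\mu$.* Let $\Theta$ be the image of Lebesgue measure under $s\mapsto(s,u^*(s))$. By (iii) and the density of the $W_i$,
$$\sum_j\nabla_uc_j(y^*(s),u)\,\zeta_j=(D_uf^*)^\top p\ \Theta .$$
Write $\zeta_j=\nu_j\Theta+\zeta_j^{\rm sing}$, with $\zeta_j^{\rm sing}$ singular with respect to $\Theta$, and regard $\nu_j$ as a function of $s$. The absolutely continuous parts give condition 5.

Put $\bar\zeta=\sum_j\zeta_j^{\rm sing}$ and $\alpha_j=d\zeta_j^{\rm sing}/d\bar\zeta$. The singular parts show that $\alpha$ satisfies (3) at $\bar\zeta$-a.e. $(s,u)$. At these points, $\sum_j\alpha_j\nabla_yc_j\in S(s)$.

Let $\mu$ be the time marginal of $\bar\zeta$. Disintegrate $\bar\zeta$ over $\mu$, and let $\sigma(s)$ be the conditional mean of $\sum_j\alpha_j\nabla_yc_j$. Since $S(s)$ is convex and compact, $\sigma(s)\in S(s)$. The time marginal of $\sum_j\nabla_yc_j\,\zeta_j$ is then
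$$\sum_j\nu_j\nabla_yc_j^*\,ds+\sigma\,d\mu . \tag{24}$$
Moreover, $\|\zeta\|=\sum_j\int\nu_j\,ds+\mu([0,1])$, so (23) gives a).

*Convergence of the reaction.* The $\beta_k$ are bounded and tend to $0$ off $I$. By (i) and the state equations, $\beta_k\mathbf n(y_k)\to v^*\mathbf n^*$ weakly. Hence $\beta_k\to v^*$ weakly.

Since $\beta_k'/\gamma_k=\beta_k\,\psi(y_k)'$, we have
$$\int_0^1\beta_k^2|\mathbf n(y_k)|^2ds=\int_0^1\beta_k\langle\nabla\psi(y_k),\hat wF\rangle\,ds-\frac{\beta_k(1)-\beta_k(0)}{\gamma_k}.$$
The right side tends to $\int v^*\langle\nabla\psi^*,F^*\rangle\,ds=\int|v^*\mathbf n^*|^2ds$. Weak convergence and convergence of norms give $\beta_k\mathbf n(y_k)\to v^*\mathbf n^*$ in $L^2$. It follows that $\beta_k\to v^*$ and $y_k'\to\dot y^*$ in $L^2$.

*Adjoint equation.* Integrate (21) over $[0,t]$. The coefficients of $P_k$ and $\eta_k$ converge strongly in $L^2$, so these terms pass to the limit. By (ii), $\int_0^t\theta_k$ converges to the value of the measure (24) on $[0,t]$, provided that $t=1$ or $\mu(\{t\})=0$. This proves b).

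*Contact conditions.* By (17),
$$\int_0^t\beta_k(q_k+K\mathbf 1_{O_k})\,ds=\frac{\eta_k(t)-\eta_k(0)}{\gamma_k}\to0 .$$
The left side tends to $\int_0^tv^*q\,ds$, which proves 6(a).

From (15) and (22), for $t<t'$,
$$q^+(t)\le q^+(t')+\mathsf C\Big(t'-t+\int_t^{t'}|\nu|\,ds+\mu([t,t'])\Big).$$
This gives the inequalities for one-sided limits away from the atoms of $\mu$.

Passing to a further subsequence, let $|(q_k^+)'|\,ds$ converge weakly\* to a measure $\tau$. Take $t\in I$ with $q(t)>0$ and $\tau(\{t\})=0$. Choose a compact interval $T$, a neighbourhood of $t$ in $[0,1]$, with $\tau(T)<q(t)/2$ and $\mathbf n^*\ne0$ on $T$. For large $k$, we have $q_k\ge q(t)/4$ on $T$, so $\eta_k$ is nondecreasing there.

On $T$, $q_k\to Q=q$ and $\Psi_k\to\Psi$ pointwise. Hence $\eta_k\to\eta$ pointwise, and $\eta$ is nondecreasing on $T$. Since $\tau$ has at most countably many atoms and $\eta$ is locally constant off $I$, this proves 6(b).

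On a compact interval disjoint from $I_0$, the set $O_k$ is null for large $k$. Lemma 5.5 gives the BV assertions there, and the argument for 6(b) applies to $(-q,-\eta)$. This proves 6(c) and completes the proof of Theorem 4.2. ∎

### 6) The regular case

Let $\mathcal N=\emptyset$, take $Z=[0,1]\times\mathbb R^m$, and use the multipliers just constructed. Every $S(t)$ is empty, so $\mu=0$. This gives conditions 1–6.

The sets $\Gamma_j^0$ are closed. By compactness and regularity,
$$|\alpha|\le\mathsf C\Big|\sum_j\alpha_j\nabla_uc_j(y^*(t),u)\Big|$$
whenever $|u|\le R$ and $\alpha\ge0$ is supported on $J(t,u)$. Condition 5 now gives condition 7, and hence $\nu\in L^\infty$.

Suppose that $I_0=\emptyset$. By condition 6, $\eta$ is BV and $q\,d\eta\ge0$ off a countable set. Since $\Psi$ is continuous, the jump of $\eta$ at $t\in I$ equals the jump of $q$ divided by $|\mathbf n^*(t)|^2$. By 6(b) and 6(c), its product with $q(t)$ is nonnegative. Thus $q\,d\eta\ge0$.

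The set $O_k$ is now null for large $k$, so $\langle p_k,\nabla_x\psi\rangle\eta_k'=\gamma_k\beta_kq_k^2\ge0$. The first components of $F$ and $\mathbf n$ are constant, so (16) gives $|p_k|'\ge-\mathsf C|p_k|-|\theta_k|$. Passing to the limit with (15) and condition 7, we obtain
$$|p(t)|\le|p(1)|+\mathsf C\int_t^1|p|\,ds .$$

If $p(1)=0$, then $p=0$ and $\nu=0$. The adjoint equation becomes $dP=\nabla\psi^*d\eta$. Its $x$-component gives $d\eta=0$, so $dp_0=0$, and condition 4 gives $P(1)=0$. Condition 1 then forces $\lambda_0>0$. This proves $\lambda_0+|p(1)|>0$.

Finally, if $C_1=\mathbb R^n$, then $\lambda_0=0$ would imply $p(1)=0$. Hence $\lambda_0>0$, and we can rescale to $\lambda_0=1$. ∎

## 6. Conclusion

For a sweeping set with smooth boundary, under H1–H4, non-regular mixed inequality constraints are compatible with a maximum condition on every comparison set. They add one Radon measure, whose direction is determined by the non-regular points. Load constraints that are strict at zero reaction enter as mixed constraints on the contact set. The usual contact conditions persist away from overload times, and a one-sided version holds on the whole interval.

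Two extensions are left open. The first is to load constraints at corners, since Lemmas 5.1 and 5.4 rely on the reaction being scalar. The second is to constraints that violate H3, such as a positive lower bound on the contact force.
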